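\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\err}{err}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sketch first, transform later: recovery of all low-rank\\
slice combinations of a tensor from one noisy double sketch}
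\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor with $n_3$ frontal slices can be compressed in one pass by applying the same two Gaussian matrices with $r$ rows to every slice, one on each side. Ma, St\"oger and Zhu showed that this double sketch permits recovery when the Fourier transformed slices have rank at most $r_0\le r$. We determine how large $r$ must be when the transform is not known. The threshold for exact recovery is $r_0+\lceil\sqrt{n_3}\,\rceil$, up to one row. With $r\ge C(r_0+\sqrt{n_3})$, one noisy sketch of an arbitrary tensor yields quasi-optimal rank-$r_0$ approximations of \emph{all} linear combinations of its slices simultaneously, whereas the usual reconstruction formula needs $r\ge n_3$. We bound every singular value of the error and prove matching lower bounds. As an application, a transform can be learned from the sketch at the loss of a constant factor. These decoders involve nonconvex searches. For noiseless data of low tubal rank under an unknown unitary transform, we also give a polynomial-time algorithm with $r=7r_0\lceil\sqrt{n_3}\,\rceil$.
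\end{abstract}

\section{Introduction}

Large data sets often consist of many matrices of the same size, such as the frames of a video, the slices of a CT scan, or the terms of a parameter-dependent model. Together they form a tensor $\cX_0\in\CC^{n_1\times n_2\times n_3}$. Ma, St\"oger and Zhu \cite{MSZ} compress such a tensor by a \emph{double sketch}: every frontal slice is multiplied from the left and from the right by Gaussian matrices with a small dimension $r$. They prove that $\cX_0$ can be recovered from noisy sketches if it has low tubal rank, which means that its slices have low rank after a Fourier transform along the third mode.

In \cite{MSZ} all slices share one pair of sketching matrices, which saves storage. This choice has a further consequence. By linearity, the data contain a double sketch of every combination
\[
\cX_0(c):=\sum_{l=1}^{n_3}c_l\,(\cX_0)_{:,:,l},\qquad c\in\CC^{n_3},
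\]
and the Fourier slices are only $n_3$ of these. Other transforms often compress the data better \cite{KLL,NK}, but the best one depends on the data, which in a single-pass setting are gone by the time it could be learned. This leads to the following question. \emph{How large must the sketch be if we want to decide only afterwards which combinations to recover?}

In this work we show that the answer is $r\asymp r_0+\sqrt{n_3}$, where $r_0$ is the target rank. Without noise we locate the threshold up to one row (Theorem~\ref{thm:exact}). Our main result, Theorem~\ref{thm:main}, applies to arbitrary tensors and noisy sketches. It constructs one tensor $\cX$ such that, for every $c$, the error $\cX(c)-\cX_0(c)$ is controlled by the noise and by the best rank-$r_0$ approximation error of that particular matrix $\cX_0(c)$. The bound involves neither $n_1,n_2$ nor a condition number, and it is optimal up to an absolute constant (Theorem~\ref{thm:lower}). We then treat tensors of low tubal rank under an unknown unitary transform (Theorems~\ref{thm:learn} and~\ref{thm:poly}).

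The difficulty is that a sketch with $r$ rows fails on a given matrix with probability about $e^{-r}$, while there are about $e^{n_3}$ essentially different combinations. For $r<n_3$, some combinations really do have useless sketches and must be inferred from the others. Two facts make this possible. First, a failure in $m$ directions at once has probability about $e^{-rm}$. Second, the approximately low-rank matrices in an $n_3$-dimensional space satisfy a covering bound that does not depend on their scale (Lemma~\ref{lem:cover}).

\subsection{Low-rank reconstruction of families of matrices}

For a single matrix, reconstruction from a double sketch goes back to \cite{WLRT,FCRP,CW} and is now called the generalized Nystr\"om method. See \cite{TYUC,Nak,EW} for its analysis and \cite{MSZ,Chen} for noisy sketches.

Kressner and Lam \cite{KL} use one sketch for a parameter-dependent matrix, with affine families as a main example. Their bounds for the generalized Nystr\"om method hold on average over the parameter. They also give a bound in the supremum norm for the two-pass randomized SVD, for one real parameter and with an additive Lipschitz term. We are not aware of an earlier guarantee that holds for all $c$ with $r=o(n_3)$.

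The closest precedent for the square root is due to Amsel et al.\ \cite{Amsel}. They approximate \emph{one} unknown matrix from a \emph{known} linear family of dimension $q$ with $\tilde O(\sqrt q)$ adaptive matrix-vector products. In our problem the family itself is unknown, the products are not adaptive, and all approximately low-rank members must be recovered.

\subsection{Low-tubal-rank tensor recovery}

The t-product of \cite{KM} was extended to arbitrary invertible transforms in \cite{KKA}. We only need the resulting notion of rank.

\begin{definition}[Tubal rank under a transform, see \cite{KKA,KHAN}]
Let $M\in\CC^{n_3\times n_3}$ be invertible with rows $m_1,\dots,m_{n_3}$. The $M$-tubal rank of $\cX_0$ is $\max_i\rank\cX_0(m_i)$.
\end{definition}

Sketching under a fixed transform is studied in \cite{QY,MSZ}, and methods for learning $M$ are developed in \cite{KLL,NK}. When $M$ is unknown, $\cX_0$ is a sum of $n_3$ terms of multilinear rank at most $(r_0,r_0,1)$. Such decompositions can be computed under conditions that make them unique \cite{DDL}, and uniqueness of the CP decomposition is used in \cite{KFSA} to recover generic tensors from slices in two modes. We make no genericity assumption, and $M$ need not be identifiable. Without such assumptions, recovery based on the multilinear rank \cite{CC} calls for $r=r_0n_3$.

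\paragraph{Notations}
A Gaussian matrix or tensor has independent standard complex Gaussian entries. We write $\|A\|$ for the spectral norm, $\|c\|$ for the Euclidean norm, and $\sigma_m(A)$ for the $m$-th largest singular value, which is zero for $m>\rank A$. A best rank-$k$ approximation of $A$ is denoted by $[A]_k$, and $\tau_k(A):=\|A-[A]_k\|_F$. We freely use the inequalities
\[
\sigma_{i+j+1}(A+B)\le\sigma_{i+1}(A)+\sigma_{j+1}(B),\qquad
\sigma_{i+j+1}(AB)\le\sigma_{i+1}(A)\sigma_{j+1}(B),
\]
and $\tau_{i+j}(A+B)\le\tau_i(A)+\tau_j(B)$. The target rank is $r_0\ge1$. For unitary $M$,
\[
\err_M(\cX_0):=\Big(\sum_i\tau_{r_0}(\cX_0(m_i))^2\Big)^{1/2}
\]
is the Frobenius distance from $\cX_0$ to the tensors of $M$-tubal rank at most $r_0$. The letter $C$ denotes absolute constants that may change from line to line. We have not tried to make them small.

\paragraph{Organization of the paper}
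Section~\ref{sec:model} describes the model and explains why the standard arguments fail. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} lists what remains open, and the Appendix contains auxiliary lemmas.

\section{Problem formulation and background}\label{sec:model}

Let $\cX_0$ be fixed, and let $S\in\CC^{r\times n_1}$ and $\tilde S\in\CC^{r\times n_2}$ be independent Gaussian matrices. We observe the tensors $\cY$ and $\tilde\cY$ given by
\begin{equation}\label{eq:model}
\cY(c)=S\cX_0(c)+\cZ(c),\qquad
\tilde\cY(c)=\cX_0(c)\tilde S^*+\tilde\cZ(c),\qquad c\in\CC^{n_3}.
\end{equation}
This is the model of \cite[Corollary 2]{MSZ}, with the second sketch conjugate transposed. The noise tensors are arbitrary but independent of $(S,\tilde S)$, so we treat them as fixed.

A \emph{decoder} is a universally measurable map from $(S,\tilde S,\cY,\tilde\cY)$ to a tensor $\cX$. Our decoders pick objects that satisfy Borel conditions, and return zero if there are none. Such choices can be made measurably by the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}.

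Let $T$ be a block of rows of $S$, and let $\Omega$ be a block of columns of $\tilde S^*$. Given $TA+Z$ and $A\Omega+\tilde Z$, the \emph{Nystr\"om estimate} of a matrix $A$ is
\begin{equation}\label{eq:nys}
N=Q(TQ)^\dagger(TA+Z),
\end{equation}
where $Q$ is an orthonormal basis for the range of $A\Omega+\tilde Z$. If there is no noise, $A$ is independent of $(T,\Omega)$, and both blocks have size at least $\rank A$, then $N=A$ almost surely; compare \cite[Theorem 1]{MSZ}.

Applying \eqref{eq:nys} to each $c$ separately does not answer our question. Take $n_1=n_3$ and $\cX_0(c)=cv^T$, so that every combination has rank at most one. If $r<\min(n_2,n_3)$, there is $c\ne0$ with $Sc=0$. For this $c$, the sketches $\cY(c)=0$ and $\tilde\cY(c)=cv^T\tilde S^*$ do not determine $v$. Hence \emph{no} estimate based on the sketches of $\cX_0(c)$ alone works for all $c$. Restricted isometry arguments do not apply either, because the double sketch annihilates the rank-one matrices $uv^*$ with $Su=0$ and $\tilde Sv=0$.

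\section{Main results}\label{sec:main}

\subsection{Recovery of all combinations from one sketch}

We begin with the noiseless threshold.

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $\cZ=0$, $\tilde\cZ=0$ and $t=\lceil\sqrt{n_3}\,\rceil$.
\begin{enumerate}
\item If $r\ge r_0+t$, there is a decoder such that for every $\cX_0$, with probability one,
\[
\cX(c)=\cX_0(c)\quad\text{for all $c$ with }\rank\cX_0(c)\le r_0.
\]
In particular, $\cX=\cX_0$ if $\cX_0$ has $M$-tubal rank at most $r_0$ for some unknown invertible $M$.
\item If $r\le r_0+t-2$ and $r<\min(n_1,n_2)$, then for every decoder and every distribution of $(S,\tilde S)$ there are an invertible $M$ and a tensor of $M$-tubal rank at most $r_0$ that is recovered with probability zero.
\end{enumerate}
\end{theorem}

The decoder in Theorem~\ref{thm:exact} is non-constructive, and we claim no stability for it. The next theorem shows that a constant factor more rows gives stability against both noise and departure from low rank.

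\begin{theorem}[Uniform robust recovery]\label{thm:main}
Let $r\ge C(r_0+\sqrt{n_3})$. Let $\nu>0$ be a known number such that $\|\cZ(c)\|\le\nu\|c\|$ and $\|\tilde\cZ(c)\|\le\nu\|c\|$ for all $c$. For every $\cX_0$, with probability at least $1-Ce^{-r/C}$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\sigma_m\big(\cX(c)-\cX_0(c)\big)\le
C\left(\frac1{\sqrt r}+\frac1r\sqrt{\frac{n_3}{m}}\right)
\Big(\tau_{r_0}(\cX_0(c))+\nu\|c\|\Big)
\end{equation}
simultaneously for all $c\in\CC^{n_3}$ and all $m\ge1$.
\end{theorem}

The vector $c$ may thus be chosen by an adversary who knows $\cX_0$, $S$ and $\tilde S$. The algorithm does not use $r_0$, and without noise $\nu$ may be arbitrarily small. The term $r^{-1/2}$ is already present for a single matrix. The second term is the price of uniformity, and it matters only for the first $n_3/r$ singular values. Neither term can be improved.

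\begin{theorem}[Optimality]\label{thm:lower}
Let $n_3\le r^2$, $2r\le\min(n_1,n_2)$, $1\le m\le r/64$ and $\nu>0$, and let $\cZ=0$, $\tilde\cZ=0$. For every decoder and every distribution of $(S,\tilde S)$ there is a tensor $\cX_0$ such that, with probability at least $1/4$, some $c\neq0$ satisfies
\[
\sigma_m\big(\cX(c)-\cX_0(c)\big)\ge
\frac1C\left(\frac1{\sqrt r}+\frac1r\sqrt{\frac{n_3}{m}}\right)
\Big(\|\cX_0(c)\|_F+\nu\|c\|\Big).
\]
\end{theorem}

To describe Algorithm~\ref{alg:main}, set
\[
k=\lfloor r/C_0\rfloor,\qquad K=338k,\qquad p=2K.
\]
Take disjoint blocks $T_1,T_2,T_3$ of rows of $S$, and disjoint blocks $\Omega_2,\Omega_3$ of columns of $\tilde S^*$. The block $T_1$ has $a_1=C_\star k$ rows, with $C_\star$ from Lemma~\ref{lem:tail}. The blocks $T_2,T_3$ have $2048p$ rows, and $\Omega_2,\Omega_3$ have $64p$ columns. The absolute constant $C_0$ is chosen so that the blocks fit. Let $\cY_1$ be the part of $\cY$ that belongs to $T_1$. The absolute constants $C_1,C_2$ are fixed in Section~\ref{sec:proofmain}.

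\begin{algorithm}[ht]
\caption{Uniform recovery from a double sketch}\label{alg:main}
\begin{enumerate}
\item \emph{Locate the nearly low-rank combinations.} Put
\[
h(c)=19\big(a_1^{-1/2}\tau_{3k}(\cY_1(c))+2\nu\|c\|\big),\qquad \cB=\{c:h(c)\le1\}.
\]
Among the convex combinations $\Sigma=\sum_iw_ic_ic_i^*$ with at most $n_3^2+1$ points $c_i\in\cB$, choose one of maximal determinant. Let $\gamma$ be the law of $\Sigma^{1/2}$ times a Gaussian vector.
\item \emph{Compute a pilot estimate.} Let $N_i$ be the Nystr\"om estimate of $\cX_0(c_i)$ from $(T_2,\Omega_2)$. Call a tensor $\cA$ \emph{admissible} if
\[
\tau_K(\cA(c))\le h(c)\ \text{ for all }c,\qquad \|\cA(c_i)-N_i\|_F\le C_1\ \text{ for all }i.
\]
Choose an admissible tensor $\cP$, using only the blocks $T_1,T_2,\Omega_2$ and their sketches.
\item \emph{Fit the residual.} For $z\in\CC^{n_3}$, let $N(z)$ be the Nystr\"om estimate of $(\cX_0-\cP)(z)$ from $(T_3,\Omega_3)$. For a tensor $\cE$ and an integer $j\ge0$, put
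\[
\Bad_j(\cE)=\Big\{z:\ \sigma_{4j+1}\big(\cE(z)-N(z)\big)>\frac{C_2}{\sqrt k}\big(\tau_p(\cE(z))+\nu\|z\|\big)\Big\}.
\]
Return an admissible $\cX$ such that $\gamma(\Bad_j(\cX-\cP))\le e^{-4k(j+1)}$ for all $j\ge0$.
\end{enumerate}
\end{algorithm}

\subsection{Low-rank approximation from noisy sketches}

Truncating the output of Algorithm~\ref{alg:main} gives relative error bounds in the Frobenius norm.

\begin{corollary}[Uniform low-rank approximation]\label{cor:approx}
Let $0<\epsilon\le1$ and
\[
r\ge C\left(\frac{r_0}{\epsilon}+\sqrt{\frac{n_3\log(2r_0)}{\epsilon}}\right).
\]
On the event of Theorem~\ref{thm:main}, for all $c\in\CC^{n_3}$,
\begin{align*}
\big\|\cX_0(c)-[\cX(c)]_{3r_0}\big\|_F^2&\le(1+\epsilon)\,\tau_{r_0}(\cX_0(c))^2+\epsilon\nu^2\|c\|^2,\\
\big\|\cX_0(c)-[\cX(c)]_{r_0}\big\|_F&\le(1+\sqrt\epsilon)\,\tau_{r_0}(\cX_0(c))+\sqrt\epsilon\,\nu\|c\|.
\end{align*}
\end{corollary}

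For an affine family $A(x)=\sum_{l\le n_3}\varphi_l(x)A_l$, this is a single-pass guarantee at every parameter value, with no assumption on the functions $\varphi_l$ or their domain. We may also sum the first bound over the rows of a unitary matrix. It follows that, for all unitary $M$ at once, the truncation of $\cX$ to $M$-tubal rank $3r_0$ has squared error at most $(1+\epsilon)\err_M(\cX_0)^2+\epsilon n_3\nu^2$.

\subsection{Application to tensors with an unknown transform}

If only one good transform is wanted, there is a simpler method that needs neither $\nu$ nor the logarithm. For unitary $M$, define the sketched objective
\[
\Phi(M)=\Big(\frac1{a_1}\sum_i\tau_{3k}(\cY_1(m_i))^2\Big)^{1/2}.
\]

\begin{theorem}[Learning the transform from the sketch]\label{thm:learn}
Let $r\ge C(r_0+\sqrt{n_3})$ and $\zeta=(\|\cZ\|_F+\|\tilde\cZ\|_F)/\sqrt r$. Let $\widehat M$ be any unitary matrix computed from $(T_1,\cY_1)$, with rows $\widehat m_i$. Let $\cX$ be the tensor for which $\cX(\widehat m_i)$ is the Nystr\"om estimate of $\cX_0(\widehat m_i)$ from $(T_2,\Omega_2)$, for every $i$. With probability at least $1-Ce^{-r/C}$, we have $\|\cX-\cX_0\|_F\le C(\Phi(\widehat M)+\zeta)$. If $\widehat M$ minimizes $\Phi$, then on the same event
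\[
\|\cX-\cX_0\|_F\le C\Big(\min_{M\text{ unitary}}\err_M(\cX_0)+\zeta\Big).
\]
\end{theorem}

Thus a local method such as that of \cite{NK} can be run on the sketch $\cY_1$, and the value it reaches certifies the final error. All other steps take polynomial time. For exact data, the search over $M$ can be avoided.

\begin{theorem}[Exact recovery in polynomial time]\label{thm:poly}
Let $\cZ=0$, $\tilde\cZ=0$ and $r\ge7r_0\lceil\sqrt{n_3}\,\rceil$. There is an algorithm, using polynomially many operations in exact arithmetic, with the following property. If $\cX_0$ has $M$-tubal rank at most $r_0$ for some unknown unitary $M$, then the algorithm returns $\cX_0$ with probability one.
\end{theorem}

\section{Proof of main results}\label{sec:proof}

Theorems~\ref{thm:exact} and~\ref{thm:poly} are proved by algebraic arguments that differentiate with respect to the sketching matrix. The proof of Theorem~\ref{thm:main} has three parts. Lemma~\ref{lem:tail} shows that the sketch reveals which combinations are close to low rank. Lemma~\ref{lem:nys} shows that the Nystr\"om estimate has $m$ large error directions only on a set of combinations of Gaussian measure about $e^{-rm}$. Finally, we write an arbitrary $c\in\cB$ as
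\[
c=\theta^{-1}\big((g+\theta c)-g\big),\qquad g\sim\gamma.
\]
The shift by $\theta c$ inflates probabilities by about $e^{\theta^2n_3}$. So both points avoid the exceptional set when $\theta^2\approx rm/n_3$, and the factor $\theta^{-1}$ produces the second term of \eqref{eq:main}. A similar trade-off appears in Barvinok's approximation of convex bodies by polytopes with few vertices \cite{Barvinok}.

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}[Proof of part (1)]
Write $\Omega=\tilde S^*$. Call a tensor $\cA$ \emph{free} if the entries of $S$ and $\Omega$ are algebraically independent over the field $\mathbb Q(\cA)$ generated by the entries of $\cA$. The field $\mathbb Q(\cX_0)$ is countable, so $\cX_0$ is free almost surely. The decoder returns any free tensor $\cX$ that has the observed sketches. Put $\cD=\cX_0-\cX$.

Let $\mathbb F\subset\CC$ be the algebraic closure of $\mathbb Q(\cX_0)$. The entries of $S,\Omega$ remain algebraically independent over $\mathbb F$. The variety $\{c:\rank\cX_0(c)\le r_0\}$ is defined over $\mathbb F$, so its $\mathbb F$-points are Zariski dense. It therefore suffices to show that $\cD(c)=0$ for $c\in\mathbb F^{n_3}$ such that $A=\cX_0(c)$ has rank $\rho\le r_0$.

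Fix $i\le n_1$. Since $\cX$ is free, the partial derivative with respect to $S_{1i}$ is a derivation of the field $\mathbb Q(\cX)(S,\Omega)$. In characteristic zero it extends to a derivation $\partial$ of $\CC$ \cite[Chapter VIII, \S5]{Lang}. Entrywise, $\partial\cX=0$, $\partial\Omega=0$ and $\partial S=e_1e_i^T$. Apply $\partial$ to the identities $S\cD(e_l)=0$ and $\cD(e_l)\Omega=0$, then multiply by $c_l$ and sum over $l$. With $B=(\partial\cX_0)(c)$, we obtain
\begin{equation}\label{eq:deriv}
SB=-e_1e_i^T\cD(c),\qquad B\Omega=0.
\end{equation}

Let the rows of $E$ and the columns of $E'$ be bases, with entries in $\mathbb F$, of the left and right kernels of $A$. Differentiating $EAE'=0$ gives $E(\partial A)E'=0$. Since $\partial A=B+\cX_0(\partial c)$, the matrix $B$ lies in
\[
\mathcal W=\{B':EB'E'\in L'\},\qquad L'=\{E\cX_0(z)E':z\in\CC^{n_3}\}.
\]
The linear space $\mathcal W$ is defined over $\mathbb F$, and $\dim L'\le n_3<t(t+1)$.

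Let $S'$ consist of the last $r-1$ rows of $S$. We claim that $B'\mapsto(S'B',B'\Omega)$ is injective on $\mathcal W$. Injectivity means that some minor, which is a polynomial over $\mathbb F$ in the entries of $S'$ and $\Omega$, is nonzero. By algebraic independence, it suffices to exhibit one choice of $(S',\Omega)$ for which the map is injective. Choose $S_1$ with $\rho$ rows that complete $E$ to an invertible matrix, and $\Omega_1$ with $\rho$ columns that complete $E'$. We have $r-1-\rho\ge t-1$ and $r-\rho\ge t$. By Lemma~\ref{lem:linear}, there are $S_2$ with $r-1-\rho$ rows and $\Omega_2$ with $r-\rho$ columns whose double sketch is injective on $L'$. Take
\[
S'=\begin{pmatrix}S_1\\S_2E\end{pmatrix},\qquad \Omega=(\Omega_1,\ E'\Omega_2).
\]
If $B'\in\mathcal W$ has zero sketches, then $EB'E'=0$, $S_1B'=0$ and $B'\Omega_1=0$. Hence $B'=0$, which proves the claim.

By \eqref{eq:deriv}, $S'B=0$ and $B\Omega=0$, so $B=0$. Then \eqref{eq:deriv} gives $e_i^T\cD(c)=0$. As $i$ was arbitrary, $\cD(c)=0$.
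\end{proof}

\begin{proof}[Proof of part (2)]
Put $d=r+1$ and $s=\max(d-r_0,0)^2+1$, so that $s\le(t-1)^2+1\le n_3$. Let $\cX_0$ be Gaussian on its leading $d\times d\times s$ block and zero elsewhere. We claim that almost surely its slice space is spanned by matrices of rank at most $r_0$. This is clear if $d\le r_0$. Otherwise the $d\times d$ matrices of rank at most $r_0$ form an irreducible projective variety of codimension $s-1$ that lies in no hyperplane. A general linear space of projective dimension $s-1$ is spanned by its intersection with such a variety, by repeated use of \cite[Proposition 18.10]{Harris}. This proves the claim, so $\cX_0$ almost surely has $M$-tubal rank at most $r_0$ for some invertible $M$.

Given $S$ and $\tilde S$, choose unit vectors $u,v$ supported on the first $d$ coordinates with $Su=0$ and $\tilde Sv=0$. Then $u^*\cX_0(e_1)v$ is Gaussian and independent of the sketches, so $\PP(\cX=\cX_0)=0$. Fubini's theorem gives a fixed tensor with the required property.
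\end{proof}

\begin{remark}
With $2(r_0+t)$ rows there is an explicit decoder. Let $T$ be the first $r_0+t$ rows of $S$, and choose a maximal linearly independent subset of $\{c:\rank T\cX_0(c)\le r_0\}$. By Lemma~\ref{lem:rank}, the corresponding combinations have rank less than $r_0+t$. Formula \eqref{eq:nys} recovers them from the unused rows, and linearity gives all combinations of rank at most $r_0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

The ratio $\tau_k(A)/\|A\|_F$ can be arbitrarily small, so a net of the unit sphere of a matrix space cannot give relative bounds on $\tau_k$. We work instead with the orthogonal projection $P_A$ onto the graph $\{(x,Ax)\}$ of $A$. Its bottom block row is
\[
F(A)=A(I+A^*A)^{-1}\begin{pmatrix}I&A^*\end{pmatrix}.
\]
We have $F(A)F(A)^*=A(I+A^*A)^{-1}A^*$. Hence $\|F(A)\|\le1$ and
\[
d(A):=\|F(A)\|_F^2=\sum_i\frac{\sigma_i(A)^2}{1+\sigma_i(A)^2}.
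\]
The next proof applies the tensor power method of Alon \cite{Alon} to Pl\"ucker vectors.

\begin{lemma}[Scale-free covering]\label{lem:cover}
Let $q,\ell\ge1$ be integers, let $L$ be a complex linear space of matrices of dimension at most $q$, and let $0<\delta\le1$. The set $\mathcal F=\{F(A):A\in L,\ d(A)\le\ell\}$ contains a $\delta\sqrt\ell$-net in the Frobenius norm of cardinality at most $\exp(Cq\log(e/\delta)+2\ell)$.
\end{lemma}

\begin{proof}
Let $\omega(A)$ be the vector of all square minors of $A$, including the empty minor $1$, and put $u_A=\omega(A)/\|\omega(A)\|$. By the Cauchy--Binet formula, $\omega(A)^*\omega(B)=\det(I+A^*B)$. If $\phi_i$ are the principal angles between the graphs of $A$ and $B$, it follows that
\begin{equation}\label{eq:overlap}
|u_A^*u_B|=\prod_i\cos\phi_i\le e^{-\frac12\sum_i\sin^2\phi_i}
=e^{-\frac14\|P_A-P_B\|_F^2}\le e^{-\frac14\|F(A)-F(B)\|_F^2}.
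\end{equation}
Give a minor of size $j$ the degree $j$. The squared moduli of these minors sum to the $j$-th elementary symmetric function of the $\sigma_i(A)^2$. Therefore, if a coordinate of $u_A$ is drawn with probability equal to its squared modulus, its degree is a sum of independent Bernoulli variables with total mean $d(A)$.

Put $s_0=2000\,\delta^{-4}$, $n=\lceil s_0q/\ell\rceil$ and $s=n\ell/q$, and let $v_A=u_A^{\otimes n}$. If $d(A)\le\ell$, the total degree of a random coordinate of $v_A$ has mean at most $n\ell$. By Markov's inequality, the coordinates of total degree at most $2n\ell$ carry at least half of the squared norm of $v_A$. Up to a scalar factor, this part of $v_A$ is a vector-valued polynomial of degree at most $2n\ell$ in $A\in L$. It therefore lies in a subspace $W$ that does not depend on $A$ and has dimension
\[
D\le\binom{q+2n\ell}{q}\le\big(e(1+2s)\big)^q.
\]
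In particular, the orthogonal projection $\Pi_W$ onto $W$ satisfies $\|\Pi_Wv_A\|^2\ge1/2$.

Suppose that $F(A_1),\dots,F(A_J)\in\mathcal F$ have pairwise distances greater than $\delta\sqrt\ell$. By \eqref{eq:overlap}, the Gram matrix of the $v_{A_i}$ has norm at most $1+Je^{-sq\delta^2/4}$. Hence
\[
\frac J2\le\tr\Big(\Pi_W\sum_iv_{A_i}v_{A_i}^*\Big)\le D\big(1+Je^{-sq\delta^2/4}\big).
\]
Since $s\ge s_0$, we have $e^{s\delta^2/4}\ge s^2\delta^4/32\ge4e(1+2s)$. Thus $De^{-sq\delta^2/4}\le1/4$, and $J\le4D$. Finally, $s\le s_0+\ell/q$ gives $\log D\le q\log(e(1+2s_0))+2\ell$. A maximal separated set is the required net.
\end{proof}

\begin{lemma}[Uniform preservation of tails]\label{lem:tail}
There is an absolute integer constant $C_\star$ with the following property. Let $L\subset\CC^{n_1\times n_2}$ be a linear space of dimension at most $k^2$, and let $T$ be an $a\times n_1$ Gaussian matrix with $a\ge C_\star k$. With probability at least $1-3e^{-k^2}$,
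\[
\tfrac1{19}\,\tau_{338k}(A)\le a^{-1/2}\,\tau_{3k}(TA)\le22\,\tau_k(A)\qquad\text{for all }A\in L.
\]
\end{lemma}

\begin{proof}
Put $\ell=169k$, and let $\mathcal F$ be as in Lemma~\ref{lem:cover}. For $i\ge0$, take a net $\mathcal N_i\subset\mathcal F$ of radius $4^{-i-1}\sqrt k$ with $\log|\mathcal N_i|\le Ck^2(i+1)$. For $F\in\mathcal F$, let $F_i$ be a nearest point of $\mathcal N_i$. Then $F-F_0=\sum_{i\ge0}\Delta_i$, where $\Delta_i=F_{i+1}-F_i$ and $\|\Delta_i\|_F\le4^{-i}\sqrt k/2$.

Split the SVD of $\Delta_i$ as $\Delta_i'+\Delta_i''$, where $\Delta_i'$ contains the singular values greater than $2^{-i}$. Then $\rank\Delta_i'\le4^{-i}k/4$, so these ranks sum to at most $k$. The function $T\mapsto\|T\Delta_i''\|_F$ is $2^{-i}$-Lipschitz and has mean at most $4^{-i}\sqrt{ak}/2$. By Gaussian concentration \eqref{eq:conc} and a union bound over pairs of net points, with probability at least $1-2e^{-k^2}$,
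\[
\|T\Delta_i''\|_F\le4^{-i}\sqrt{ak}/2+C2^{-i}k\sqrt{i+1}\qquad\text{for all $F$ and all $i$}.
\]
The sum over $i$ is at most $\frac23\sqrt{ak}+Ck$. For $C_\star$ large enough, we obtain
\begin{equation}\label{eq:chain}
\tau_k\big(T(F-F_0)\big)\le\sqrt{ak}\qquad\text{for all }F\in\mathcal F.
\end{equation}

For $F_0\in\mathcal N_0$, the functions $\|TF_0\|_F$ and $\tau_{4k}(TF_0)$ are $1$-Lipschitz in $T$. With probability at least $1-e^{-k^2}$, all of them are within $Ck\le\sqrt{ak}$ of their means. Since $\|TF_0\|_F$ has variance at most one,
\[
\sqrt a\,\|F_0\|_F-1\le\EE\|TF_0\|_F\le13\sqrt{ak}.
\]
We may assume $a\ge\ell$, so that $\EE\|TF_0\|\le4\sqrt a$ by \eqref{eq:chevet}. The inequality $\tau_{4k}(B)\ge\|B\|_F-2\sqrt k\|B\|$ now gives $\EE\,\tau_{4k}(TF_0)\ge\sqrt a\|F_0\|_F-9\sqrt{ak}$. If $\|F\|_F^2=\ell$, then $\|F_0\|_F\ge12\sqrt k$. Combining these estimates with \eqref{eq:chain}, we find for all $F\in\mathcal F$ that
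\begin{equation}\label{eq:Fbounds}
\tau_k(TF)\le15\sqrt{ak},\qquad\text{and}\qquad
\tau_{3k}(TF)\ge\sqrt{ak}\quad\text{if }\|F\|_F^2=\ell.
\end{equation}

The claimed inequalities are homogeneous in $A$. The upper bound is trivial if $\tau_k(A)=0$. Otherwise, scale $A$ so that $\tau_k(A)^2=k$. Then $d(A)\le2k$, and $A_2=A-[A]_{2k}$ has norm at most one. Hence $A_2A_2^*\preceq2F(A)F(A)^*$, and
\[
\tau_{3k}(TA)\le\tau_k(TA_2)\le\sqrt2\,\tau_k(TF(A))\le22\sqrt a\,\tau_k(A).
\]
The lower bound is trivial if $\rank A\le2\ell=338k$. Otherwise, scale $A$ so that $d(A)=\ell$. Then $\sigma_{2\ell+1}(A)<1$, so $\tau_{2\ell}(A)^2\le2d(A)=338k$. Since $AA^*\succeq F(A)F(A)^*$, the second part of \eqref{eq:Fbounds} gives $\tau_{3k}(TA)\ge\sqrt{ak}\ge\sqrt a\,\tau_{338k}(A)/19$.
\end{proof}

The next lemma follows the standard analysis of \eqref{eq:nys} in \cite{HMT,TYUC}, but keeps track of the number of bad directions.

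\begin{lemma}[Large deviations of the Nystr\"om estimate]\label{lem:nys}
Let $A,Z,\tilde Z$ be fixed. Let $\Omega$ and $T$ be independent Gaussian matrices with $b=64p$ columns and $a=32b$ rows, respectively, and let $N$ be given by \eqref{eq:nys}.
\begin{enumerate}
\item For each $j\ge0$, with probability at least $1-4e^{-p(j+1)}$,
\[
\sigma_{4j+1}(A-N)\le Cp^{-1/2}\big(\tau_p(A)+\|Z\|+\|\tilde Z\|\big).
\]
\item With probability at least $1-4e^{-p}$,
\[
\|A-N\|_F\le C\big(\tau_p(A)+p^{-1/2}(\|Z\|_F+\|\tilde Z\|_F)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\tau_p(A)$ and $\eta=\tau+\|Z\|+\|\tilde Z\|$. Write $A=A_1+A_2$ with $A_1=[A]_{2p}$, so that $\|A_2\|_F\le\tau$ and $\|A_2\|\le\tau/\sqrt p$. Let $V$ be an orthonormal basis for the range of $A_1^*$, and put $W=(V^*\Omega)^\dagger V^*$. Almost surely $A_1\Omega W=A_1$. The projection $\Pi=I-QQ^*$ annihilates $A\Omega+\tilde Z$, so
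\[
\Pi A=\Pi(A_2-H),\qquad H=(A_2\Omega+\tilde Z)W,\qquad\rank H\le2p.
\]
By Lemma~\ref{lem:gauss}, outside an event of probability $2e^{-p(j+1)}$ we have $\sigma_{j+1}(A_2\Omega)\le27\tau$ and $\sigma_{j+1}(W)\le4/\sqrt b$. Then $\sigma_{2j+1}(H)\le C\eta/\sqrt p$. Consequently the matrix $R=\Pi(A_2-H+[H]_{2j})$ satisfies
\[
\|R\|\le C\eta/\sqrt p,\qquad\|R\|_F\le C\eta,\qquad\rank(\Pi A-R)\le2j.
\]
Now condition on $\Omega$. The matrix $TQ$ is Gaussian with at most $b$ columns, and almost surely $(TQ)^\dagger TQ=I$. Thus
\[
A-N=\big(I-Q(TQ)^\dagger T\big)\Pi A-Q(TQ)^\dagger Z,
\]
which differs from $R-Q(TQ)^\dagger(TR+Z)$ by a matrix of rank at most $2j$. By Lemma~\ref{lem:gauss}, outside another event of probability $2e^{-p(j+1)}$ we have $\sigma_{j+1}((TQ)^\dagger)\le4/\sqrt a$ and $\sigma_{j+1}(TR)\le C\eta$. This proves (1).

For (2), take $j=0$, so that $R=\Pi A$. The first event gives
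\[
\|R\|_F\le\tau+\big(\sqrt b\,\|A_2\Omega\|+\|\tilde Z\|_F\big)\|W\|\le C\big(\tau+\|\tilde Z\|_F/\sqrt p\big).
\]
By \eqref{eq:conc}, $\|TR\|_F\le2\sqrt a\|R\|_F$ with probability at least $1-e^{-a}$. Together with $\|(TQ)^\dagger\|\le4/\sqrt a$, this yields $\|A-N\|_F\le9\|R\|_F+4\|Z\|_F/\sqrt a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the assumption on $r$, we may suppose that $k\ge\max(r_0,\sqrt{n_3},10)$ and $k\ge r/(2C_0)$. We first check that $\cX_0$ passes all tests of Algorithm~\ref{alg:main}, and then show that every tensor that passes them is close to $\cX_0$.

\emph{Step 1: the design.} The noise in $\cY_1(c)$ has Frobenius norm at most $\sqrt{a_1}\,\nu\|c\|$. Apply Lemma~\ref{lem:tail} to $L=\{\cX_0(c)\}$. With probability at least $1-3e^{-k^2}$,
\begin{equation}\label{eq:h}
\tau_K(\cX_0(c))+\nu\|c\|\le h(c)\le C\big(\tau_{r_0}(\cX_0(c))+\nu\|c\|\big)\qquad\text{for all }c.
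\end{equation}
The function $h$ is continuous and absolutely homogeneous, and $\cB$ is a compact neighborhood of zero. By Carath\'eodory's theorem, $\Sigma$ maximizes the determinant over the whole convex hull of $\{cc^*:c\in\cB\}$. In particular it is invertible. Differentiating $\log\det((1-x)\Sigma+xcc^*)$ at $x=0$ gives the inequality of Kiefer and Wolfowitz \cite{KW},
\begin{equation}\label{eq:KW}
c^*\Sigma^{-1}c\le n_3\qquad\text{for all }c\in\cB.
\end{equation}

\emph{Step 2: the pilot.} The points $c_i$ are independent of $(T_2,\Omega_2)$, and \eqref{eq:h} gives $\tau_p(\cX_0(c_i))+\nu\|c_i\|\le1$. By Lemma~\ref{lem:nys}(2), there is an absolute constant $C_1$ such that $\|\cX_0(c_i)-N_i\|_F\le C_1$ for all $i$, except with probability $4(n_3^2+1)e^{-p}\le e^{-k}$. Then $\cX_0$ is admissible, so a pilot $\cP$ exists.

Let $\cA$ be any admissible tensor, put $\cE=\cA-\cP$, and let $g\sim\gamma$. Since $\EE gg^*=\sum_iw_ic_ic_i^*$, we have
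\begin{equation}\label{eq:resid}
\EE\|\cE(g)\|_F^2=\sum_iw_i\|\cE(c_i)\|_F^2\le4C_1^2,\qquad
\EE\,\nu^2\|g\|^2\le1,\qquad
\sup_{c\in\cB}\tau_p(\cE(c))\le2.
\end{equation}
This is the purpose of the pilot: the matrix $\cX_0(g)$ need not be close to low rank, but the residual $\cE(g)$ is small.

\emph{Step 3: the final test.} The tensor $\cE_0=\cX_0-\cP$ and the measure $\gamma$ are independent of $(T_3,\Omega_3)$. For a suitable absolute constant $C_2$, Lemma~\ref{lem:nys}(1) and Fubini's theorem give $\EE\,\gamma(\Bad_j(\cE_0))\le4e^{-p(j+1)}$. By Markov's inequality, $\cX_0$ fails the final test with probability at most
\[
\sum_{j\ge0}4e^{-(p-4k)(j+1)}\le e^{-k}.
\]
From now on we fix sketches for which the events of Steps 1--3 hold. The algorithm then returns some $\cX$ that passes all tests. Put $\cE_1=\cX-\cP$ and $\cD=\cX-\cX_0=\cE_1-\cE_0$.

\emph{Step 4: from most combinations to all.} Fix $c\in\cB$ and $j\ge0$, and put
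\[
\theta=\min\Big(1,\sqrt{k(j+1)/n_3}\Big).
\]
The density of the law of $g+\theta c$ with respect to $\gamma$ has second moment $\exp(2\theta^2c^*\Sigma^{-1}c)$. By the Cauchy--Schwarz inequality and \eqref{eq:KW}, for $i=0,1$,
\[
\PP_g\big(g+\theta c\in\Bad_j(\cE_i)\big)\le e^{\theta^2n_3}\,\gamma(\Bad_j(\cE_i))^{1/2}\le e^{-k}.
\]
The same bound holds with $g$ in place of $g+\theta c$. By \eqref{eq:resid} and Markov's inequality, we have $\|\cE_0(g)\|_F+\|\cE_1(g)\|_F+\nu\|g\|\le C$ with probability at least $1/2$. As $4e^{-k}<1/2$, some $g$ satisfies this bound while both $g$ and $g+\theta c$ avoid both bad sets. For $z\in\{g,g+\theta c\}$ and $i=0,1$,
\[
\tau_p(\cE_i(z))+\nu\|z\|\le\|\cE_i(g)\|_F+\nu\|g\|+\theta\big(\tau_p(\cE_i(c))+\nu\|c\|\big)\le C.
\]
Hence $\sigma_{4j+1}(\cE_i(z)-N(z))\le C/\sqrt k$, and so $\sigma_{8j+1}(\cD(z))\le C/\sqrt k$ at both points. Since $\theta\cD(c)=\cD(g+\theta c)-\cD(g)$,
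\[
\sigma_{16j+1}(\cD(c))\le\frac{C}{\theta\sqrt k}\le C\left(\frac1{\sqrt k}+\frac1k\sqrt{\frac{n_3}{j+1}}\right).
\]
Given $m\ge1$, take $j=\lfloor(m-1)/16\rfloor$, so that $16j+1\le m\le16(j+1)$. For an arbitrary $c\ne0$, apply the last bound to $c/h(c)\in\cB$ and use \eqref{eq:h}. This gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
By rescaling we may take $\nu=1$. Let $\cX_0$ be Gaussian on its leading $2r\times2r\times n_3$ block and zero elsewhere, and condition on $(S,\tilde S)$. Choose matrices $U,V$ with $r$ orthonormal columns, supported on the first $2r$ coordinates, such that $SU=0$ and $\tilde SV=0$. Define
\[
\cG(c)=U^*\cX_0(c)V,\qquad\cX_0'(c)=\cX_0(c)-2U\cG(c)V^*.
\]
Then $\cG$ is an $r\times r\times n_3$ Gaussian tensor, and $\cX_0'$ has the same law and the same sketches as $\cX_0$. The map $c\mapsto\cX_0(c)$ is given by a $4r^2\times n_3$ Gaussian matrix. By \eqref{eq:chevet} and Markov's inequality, with probability at least $0.8$,
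\begin{equation}\label{eq:size}
\|\cX_0(c)\|_F+\|\cX_0'(c)\|_F+\|c\|\le Cr\|c\|\qquad\text{for all }c.
\end{equation}

We next find a unit vector $c$ with
\begin{equation}\label{eq:hidden}
\sigma_{2m}(\cG(c))\ge C^{-1}\big(\sqrt r+\sqrt{n_3/m}\big).
\end{equation}
Lemma~\ref{lem:gauss}(2), applied to the first $2m$ columns of $\cG(e_1)$, gives $\sigma_{2m}(\cG(e_1))\ge\sqrt r/4$ with probability at least $1-e^{-4}$. If $n_3<128m^2$, then $n_3/m\le2r$ and this suffices. Otherwise, consider the map that sends $c$ to the leading $2m\times2m$ block of $\cG(c)$. It is a $4m^2\times n_3$ Gaussian matrix, whose pseudo-inverse has norm at most $4/\sqrt{n_3}$ with probability at least $1-e^{-8}$. So some vector of norm at most $4\sqrt{2m/n_3}$ is mapped to $I_{2m}$. After normalization it satisfies $\sigma_{2m}(\cG(c))\ge\sqrt{n_3/(32m)}$. The better of the two vectors satisfies \eqref{eq:hidden}.

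Thus \eqref{eq:size} and \eqref{eq:hidden} hold together with probability at least $1/2$. The decoder returns the same $\cX$ for both tensors, and
\[
2\sigma_{2m}(\cG(c))\le\sigma_m\big(\cX(c)-\cX_0(c)\big)+\sigma_m\big(\cX(c)-\cX_0'(c)\big).
\]
On this event, the inequality of the theorem therefore holds for $\cX_0$ or for $\cX_0'$. By symmetry it holds for $\cX_0$ with probability at least $1/4$. Averaging gives a fixed tensor with this property.
\end{proof}

\subsection{Proof of Corollary \ref{cor:approx} and Theorem \ref{thm:learn}}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Put $A=\cX_0(c)$ and $B=\cX(c)$. Summing the squares of \eqref{eq:main} gives
\[
\sum_{m\le4r_0}\sigma_m(B-A)^2
\le C\left(\frac{r_0}r+\frac{n_3\log(2r_0)}{r^2}\right)\big(\tau_{r_0}(A)+\nu\|c\|\big)^2
\le\frac\epsilon4\big(\tau_{r_0}(A)^2+\nu^2\|c\|^2\big).
\]
Both claims now follow from Lemma~\ref{lem:trunc}.
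\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Again $k\ge\max(r_0,\sqrt{n_3})$, and $a_1$ and $p$ are of order $r$. For every tensor $\cA$ and every unitary $M$ we have $\sum_i\|\cA(m_i)\|_F^2=\|\cA\|_F^2$. On the event of Lemma~\ref{lem:tail}, it follows that for all unitary $M$,
\begin{equation}\label{eq:Phi}
\Big(\sum_i\tau_K(\cX_0(m_i))^2\Big)^{1/2}\le C\big(\Phi(M)+\zeta\big),\qquad
\Phi(M)\le C\big(\err_M(\cX_0)+\zeta\big).
\end{equation}
The matrix $\widehat M$ is independent of $(T_2,\Omega_2)$. Apply Lemma~\ref{lem:nys}(2) to each $\cX_0(\widehat m_i)$ and sum the squares. Except with probability $4n_3e^{-p}\le e^{-k}$,
\[
\|\cX-\cX_0\|_F\le C\Big(\sum_i\tau_p(\cX_0(\widehat m_i))^2\Big)^{1/2}+C\zeta.
\]
Since $p\ge K$, both assertions follow from \eqref{eq:Phi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
Put $s=\lfloor r/7\rfloor$, so that $s^2\ge r_0^2n_3$. In this proof, $T_0,T_1,T_2$ are disjoint blocks of $3s$, $s$ and $3s$ rows of $S$, and $\Omega_1,\Omega_2$ are disjoint blocks of $s$ and $3s$ columns of $\tilde S^*$. Write $X_l=\cX_0(e_l)$. The entrywise conjugates $G_l=\overline{T_0X_l}\in\CC^{3s\times n_2}$ are known. Since $M$ is unitary,
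\[
\Psi:=\sum_lX_l\otimes G_l=\sum_i\cX_0(m_i)\otimes\overline{T_0\cX_0(m_i)}.
\]
This identity is the unitary freedom in the Kraus representation of a completely positive map \cite{Choi}. The right-hand side shows that $\rank\Psi\le r_0^2n_3\le s^2$. The middle expression shows that the matrices
\[
R=(T_1\otimes I)\Psi,\qquad R'=\Psi(\Omega_1\otimes I),\qquad H=(T_1\otimes I)\Psi(\Omega_1\otimes I)
\]
can be computed from the data without knowing $M$.

Condition on $T_0$, and view the range of $\Psi$ as a space $L$ of $n_1\times3s$ matrices. Then $T_1L$ is the range of $R$. So the subspace $W\subset\CC^{3s}$ of Lemma~\ref{lem:invisible} can be computed by solving linear equations, and $\dim W\le s$. Let $\Pi$ be the orthogonal projection with kernel $W$. By that lemma, almost surely $Rx=0$ implies $(I\otimes\Pi)\Psi x=0$. Hence $(I\otimes\Pi)\Psi=JR$ for some matrix $J$. The same argument for $\Psi^T$ gives a computable projection $\Pi'$ of corank at most $s$ such that $\Psi(I\otimes\Pi')=R'J'$ for some $J'$. We have $JH=(I\otimes\Pi)R'$ and $HJ'=R(I\otimes\Pi')$. Therefore
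\[
\sum_lX_l\otimes\Pi G_l\Pi'=JHJ'=(JH)H^\dagger(HJ')=(I\otimes\Pi)R'H^\dagger R(I\otimes\Pi'),
\]
and the right-hand side is known.

Reading off the entries of the second factor gives $\cX_0(c)$ for all $c$ in the span $\mathcal V$ of the vectors $\big((\Pi G_l\Pi')_{ij}\big)_{l\le n_3}$. If $c\perp\mathcal V$, then $\Pi\,\overline{T_0\cX_0(c)}\,\Pi'=0$, so $\rank T_0\cX_0(c)\le2s$. By Lemma~\ref{lem:rank}, almost surely all such $c$ satisfy $\rank\cX_0(c)<3s$. Compute a basis of $\mathcal V^\perp$. It is independent of $(T_2,\Omega_2)$, so formula \eqref{eq:nys} almost surely recovers the corresponding combinations. Now $\cX_0$ is known on $\mathcal V$ and on $\mathcal V^\perp$. Every step is Gaussian elimination or multiplication with matrices of polynomial size.
\end{proof}

\section{Conclusion}\label{sec:concl}

A double sketch that is shared by $n_3$ matrices determines all their low-rank combinations once it has about $\sqrt{n_3}$ more rows than the target rank, and it does not do so with fewer. With a constant factor more rows the recovery is robust, with the optimal error \eqref{eq:main}. In particular, the transform that defines the tubal rank can be chosen after the data have been discarded. Our lower bounds concern the model \eqref{eq:model}, and say nothing about the storage needed by other linear sketches.

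Three questions remain open. Algorithm~\ref{alg:main} solves nonconvex feasibility problems, and we do not know whether \eqref{eq:main} can be achieved in polynomial time. Theorem~\ref{thm:poly} is efficient, but it assumes exact data and uses $r_0\sqrt{n_3}$ rows in place of $r_0+\sqrt{n_3}$, and we do not know whether this gap is necessary. Finally, we have not determined whether the factor $\log(2r_0)$ in Corollary~\ref{cor:approx} can be removed.

\appendix
\section{Technical lemmas}

Let $G$ be a Gaussian matrix with $a$ rows. If $f$ is $\lambda$-Lipschitz in the Frobenius norm, then $\operatorname{Var}f(G)\le\lambda^2$, and by \cite[Proposition 5.34]{Ver},
\begin{equation}\label{eq:conc}
\PP\big(f(G)>\EE f(G)+x\big)\le e^{-x^2/\lambda^2}\qquad(x\ge0).
\end{equation}
For a fixed matrix $B$,
\begin{equation}\label{eq:chevet}
\EE\|GB\|\le2\big(\|B\|_F+\sqrt a\,\|B\|\big).
\end{equation}
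To see this, take $B$ real and diagonal by unitary invariance, and apply \cite[Proposition 10.1]{HMT} to the real and imaginary parts of $G$.

\begin{lemma}[Intermediate singular values]\label{lem:gauss}
Let $G$ be an $a\times b$ Gaussian matrix, let $B$ be fixed, and let $m\ge1$.
\begin{enumerate}
\item $\PP\big(\sigma_m(GB)>3(\|B\|_F+\sqrt a\|B\|)\big)\le e^{-am}$.
\item If $a\ge32b$, then $\PP\big(\sigma_m(G^\dagger)>4/\sqrt a\big)\le e^{-am/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of the $m$ largest singular values of $GB$ is $\sqrt m\|B\|$-Lipschitz in $G$ and has mean at most $m\,\EE\|GB\|$. Part (1) follows from \eqref{eq:chevet} and \eqref{eq:conc} with $x=m\sqrt a\|B\|$.

For (2) we may assume $m\le b$. The real-linear map $v\mapsto\sqrt2\operatorname{Re}(Gv)$ is a real standard Gaussian $a\times2b$ matrix. Gordon's bound \cite[Theorem 5.32]{Ver} therefore gives $\EE\sigma_b(G)\ge(\sqrt a-\sqrt{2b})/\sqrt2\ge\sqrt a/2$. By Mirsky's inequality, the sum of the $m$ smallest singular values of $G$ is $\sqrt m$-Lipschitz. Its mean is at least $m\sqrt a/2$, and on the event in question it is less than $m\sqrt a/4$. Now apply \eqref{eq:conc}.
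\end{proof}

The following is a version of known estimates for hard thresholding; see \cite{LB}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\delta^2=\sum_{m\le4k}\sigma_m(B-A)^2$. Then
\[
\|A-[B]_{3k}\|_F^2\le\tau_k(A)^2+4\delta^2,\qquad\|A-[B]_k\|_F\le\tau_k(A)+2\delta.
\]
\end{lemma}

\begin{proof}
Put $A'=[A]_k$ and $\tau=\tau_k(A)$. Let $B'$ be $[B]_k$ or $[B]_{3k}$, and put $x=\|B'-A'\|_F$. Expanding the squares and using $\rank(B'-A')\le4k$ gives
\begin{equation}\label{eq:trunc}
\|A-B'\|_F^2-\tau^2\le\|B-B'\|_F^2-\|B-A'\|_F^2+2\delta x.
\end{equation}
For $B'=[B]_k$, the right-hand side is at most $2\delta x\le2\delta(\|A-B'\|_F+\tau)$, which gives the second claim.

For $B'=[B]_{3k}$, let $P$ be the orthogonal projection onto the range of $B'$, and put $\sigma=\sigma_{3k+1}(B)$ and $y=\|(I-P)A'\|_F$. Then $x^2=y^2+\|B'-PA'\|_F^2\ge y^2+2k\sigma^2$. Hence
\[
2|\langle B-B',B'-A'\rangle|=2|\langle B-B',(I-P)A'\rangle|\le2\sigma\sqrt k\,y\le x^2/\sqrt2.
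\]
So $\|B-A'\|_F^2-\|B-B'\|_F^2\ge x^2/4$, and the right-hand side of \eqref{eq:trunc} is at most $2\delta x-x^2/4\le4\delta^2$.
\end{proof}

The next lemma is an exact counterpart of the square-root phenomenon of \cite{Amsel}.

\begin{lemma}[Injectivity on a linear space]\label{lem:linear}
Let $L$ be a linear space of matrices with $\dim L<(a+1)(b+1)$. There are $T$ with $a$ rows and $\Omega$ with $b$ columns such that $B\mapsto(TB,B\Omega)$ is injective on $L$.
\end{lemma}

\begin{proof}
Put $L_0=L$. Given $L_{i-1}$, choose a row vector $x_i$ that maximizes $d_i=\dim(x_iL_{i-1})$, and put $L_i=\{B\in L_{i-1}:x_iB=0\}$. The $d_i$ are nonincreasing and sum to at most $\dim L$, so $d_{a+1}\le b$. Let $T$ have rows $x_1,\dots,x_a$. Each of the finitely many spaces $e_j^TL_a$ has dimension at most $b$, so right multiplication by a generic $\Omega$ is injective on all of them. If $TB=0$ and $B\Omega=0$, then $B\in L_a$ and every row of $B$ vanishes.
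\end{proof}

\begin{lemma}[Uniform preservation of rank]\label{lem:rank}
Let $L$ be a linear space of matrices with $\dim L\le t^2$, and let $T$ be Gaussian with $\rho+t$ rows. Almost surely, every $A\in L$ with $\rank TA\le\rho$ satisfies $\rank A<\rho+t$.
\end{lemma}

\begin{proof}
If $\rank A=\rho'\ge\rho+t$, the variety $\{T:\rank TA\le\rho\}$ has codimension $t(\rho'-\rho)\ge t^2$. The projective space of $L$ has dimension less than $t^2$. The union of these varieties therefore lies in a proper subvariety.
\end{proof}

The last proof uses an argument that goes back to Flanders \cite{Flanders}.

\begin{lemma}[Matrices annihilated by a sketch]\label{lem:invisible}
Let $L\subset\CC^{n\times n'}$ be a linear space, let $T$ be an $s\times n$ Gaussian matrix, and put
\[
W=\{w\in\CC^{n'}:\ xw^T\in TL\ \text{ for all }x\in\CC^s\}.
\]
Then $\dim W\le(\dim L)/s$. Almost surely, every $B\in L$ with $TB=0$ has all its rows in $W$.
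\end{lemma}

\begin{proof}
The first claim holds because $\CC^s\otimes W\subset TL$. Almost surely, $T$ maximizes $\dim TL$ among all $s\times n$ matrices. Let $B\in L$ satisfy $TB=0$. If $T'B\notin TL$ for some $T'$, then $\dim(T+\epsilon T')L>\dim TL$ for small $\epsilon\ne0$, which is impossible. Taking $T'=xe_j^T$ shows that the $j$-th row of $B$ lies in $W$.
\end{proof}

\end{document}
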